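# Leadership in Singleton Congestion Games with Randomizing Followers: ∃ℝ-Completeness and an Approximation Scheme for Few Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study optimistic Stackelberg equilibria in singleton congestion games with many followers. The efficient algorithms known for these games assume that the followers respond with a *pure* Nash equilibrium, whereas the classical definition lets them randomize. We analyze the problem under the classical definition.

First, we consider identical players, leader included, who choose among parallel resources whose costs are polynomials with nonnegative coefficients. With pure responses, a greedy algorithm solves this case. With mixed responses, we prove that deciding whether the leader can attain a given cost is NP-complete for affine costs, and complete for the *existential theory of the reals* for quadratic costs. The same classification holds, with no leader, for the social cost of the best Nash equilibrium.

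Second, we give an approximation scheme for a fixed number of user classes, any number of resources, and arbitrary costs in $[0,1]$. For every fixed $\epsilon>0$, it finds in polynomial time a commitment and an $\epsilon$-equilibrium of the followers in which the leader pays at most $\epsilon$ more than her exact optimum. Unless P = NP, the running time cannot be polynomial in $1/\epsilon$, and no such scheme exists for an unbounded number of classes or for actions made of two resources.

## 1 Introduction

In a Stackelberg game, a *leader* announces a possibly mixed strategy, and the *followers* then play a Nash equilibrium (NE) of the game that remains. In an *optimistic Stackelberg equilibrium* (OSE), both the commitment and the NE are the best ones for the leader. The classical definition places no restriction on the NE, which may be mixed [von Stengel and Zamir, 2010].

With one follower, an OSE of a normal-form game is found by linear programming [Conitzer and Sandholm, 2006]. With two followers, the problem is already NP-hard [Basilico et al., 2016]. This has prompted a search for structured games in which a leader can optimize efficiently against a large population.

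*Congestion games* (CGs) provide the main examples. Marchesi et al. [2018] give a greedy algorithm for symmetric CGs with singleton actions and monotonic costs. Castiglioni et al. [2019] prove hardness when symmetry or monotonicity is dropped. Marchesi et al. [2019] study actions with several resources and followers divided into *classes*. For singleton actions and a fixed number of classes, they find an optimal pure commitment in polynomial time, and they show that mixed commitments make the problem NP-hard.

All three works restrict the followers to pure NEs. Such NEs always exist, but the restriction changes the leader's optimum, even with five identical players and linear costs (Example 1). Thus, they leave open whether leadership is tractable in these games under the classical definition. Answering this requires optimizing over the mixed NEs of identical users on parallel resources. To the best of our knowledge, the complexity of that problem was unknown even without a leader.

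### Original Contributions

First, we show that the mixed NEs of identical users on parallel resources can encode arbitrary systems of polynomial equations. Suppose that all players share the same singleton actions and the same costs, which are polynomials of degree at most $d$ with nonnegative coefficients. Then the decision version of the OSE problem is NP-complete for $d=1$ and $\exists\mathbb R$-complete for every $d\ge2$ (Theorem 1). In particular, with quadratic costs it lies outside NP unless $\mathsf{NP}=\exists\mathbb R$. We prove the same classification for the socially optimal NE of a game without a leader (Theorem 2), whose pure counterpart is solvable in polynomial time [Ieong et al., 2005].

Then, we show that a small tolerance in the followers' incentives restores tractability. For singleton games with a fixed number of classes and costs in $[0,1]$, we compute an $\epsilon$-equilibrium that is within an additive $\epsilon$ of the leader's exact optimum, in polynomial time for every fixed $\epsilon$ (Theorem 3). Every player may randomize, costs need not be monotonic, and the number of resources is arbitrary. If the number of resources is fixed and followers' costs are strictly increasing, an exact OSE can also be computed in polynomial time (Theorem 4).

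Finally, we show that, unless P = NP, the scheme cannot be made fully polynomial, and it extends neither to unboundedly many classes nor to actions with two resources (Theorem 5). All proofs are in Appendix A.

## 2 Related Works

In symmetric singleton CGs, one can efficiently optimize over pure NEs [Ieong et al., 2005] and over coarse correlated equilibria [Jiang and Leyton-Brown, 2011]. For *weighted* users on parallel links, finding the best or worst pure NE is NP-hard [Fotakis et al., 2002], with the weights carrying the hard instance. For identical users and convex costs, Gairing et al. [2004] show that the fully mixed NE, when it exists, is the worst one. We study the best NE of identical users. Finding *some* mixed NE is CLS-complete in general and network CGs [Babichenko and Rubinstein, 2021; Anagnostides et al., 2026], but easy in singleton CGs.

Many decision problems about NEs are $\exists\mathbb R$-complete in three-player normal-form games, including symmetric and zero-sum ones [Schaefer and Štefankovič, 2017; Garg et al., 2018; Berthelsen and Hansen, 2020]. Those reductions write the equations into the payoff tables. Our games have no table relating different actions: each resource is described by three numbers, and every player can use every resource. The pattern of the equations must therefore arise from the equilibrium itself.

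On the algorithmic side, Daskalakis and Papadimitriou [2007; 2008] give approximation schemes for anonymous games with a fixed number of actions. Daskalakis et al. [2009] allow many actions, in action-graph games with bounded degree, bounded treewidth, and few player types. They find an approximate NE in which all players of a type use the same strategy. A leader may need an asymmetric NE, so we search over all of them.

We borrow two ideas. The analysis of our rounding follows the treatment of sums of indicators by Daskalakis and Papadimitriou [2007; 2015]. The use of the leader's resource as an outside option for the followers comes from Castiglioni et al. [2019] and Marchesi et al. [2019], whose 3SAT reductions are also the models for parts (b) and (c) of Theorem 5.

## 3 Preliminaries

Following Marchesi et al. [2019], a *Stackelberg congestion game* (SCG) is a tuple $(N,R,A,c_\ell,c_f)$. The player set $N=F\cup\{\ell\}$ consists of the followers and the leader, and $R$ is the set of resources. Player $p$ has a set $A_p\subseteq 2^R$ of actions. A resource $i$ selected by $k\ge1$ players costs $c_{i,\ell}(k)$ to the leader and $c_{i,f}(k)$ to a follower. The cost of an action is the sum over its resources. We let $n=|N|$ and $r=|R|$. Players are listed explicitly, and costs are rational.

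The game is *$\mathcal T$-class* if the followers are partitioned into classes $\mathcal T=\{1,\dots,T\}$, with a common action set $A_t$ for each class $t$. It is a *singleton* SCG (SSCG) if every action is a single resource. An SSCG is *fully symmetric of degree $d$* if $A_p=R$ for all $p\in N$ and, for every $i$, $c_{i,\ell}=c_{i,f}$ is a nonconstant polynomial of degree at most $d$ with nonnegative coefficients.

A *profile* $\sigma=(\sigma_p)_{p\in N}$ consists of independent mixed strategies. Player $p$ *uses* the actions to which she gives positive probability. In an SSCG, the expected cost of resource $i$ for follower $p$ is
$$C_p^\sigma(i)=\mathbb E\big[c_{i,f}(1+\nu_i^{-p})\big],$$
where $\nu_i^{-p}$ is the number of other players selecting $i$. We define $C_\ell^\sigma(i)$ in the same way from $c_{i,\ell}$. The leader's cost is $c_\ell^\sigma=\sum_i\sigma_\ell(i)C_\ell^\sigma(i)$.

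A profile is an *$\epsilon$-equilibrium* if every action used by a follower costs her at most $\epsilon$ more than any other action available to her. An *OSE* is a $0$-equilibrium that minimizes the leader's cost. It exists by compactness, and we denote its value by $\mathrm{OPT}$. An *$\epsilon$-OSE* is an $\epsilon$-equilibrium with leader's cost at most $\mathrm{OPT}+\epsilon$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations with integer coefficients has a real solution. It lies between NP and PSPACE.

**Example 1.** Take a fully symmetric game with four followers and four resources of costs $k/2$, $5k/9$, $5k/9$, and $5k/8$. Let the leader select the first resource. Let two followers put probability $0.8$ on the second, and the other two put $0.8$ on the third. All four put the remaining $0.2$ on the fourth. Every follower pays $1$ and cannot improve, and the leader pays $1/2$.

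With pure responses, she cannot pay $1/2$. She would have to be alone on the first resource. Two followers would then share another resource, pay more than $1$, and prefer to join her.

## 4 Complexity Results on Symmetric SSCGs

Our main result concerns a case that is solved greedily when the followers play pure strategies.

**Theorem 1.** *Given a fully symmetric SSCG of degree $d$ and a rational $K$, deciding whether $\mathrm{OPT}\le K$ is strongly NP-complete for $d=1$, and $\exists\mathbb R$-complete for every $d\ge2$.*

The difficulty persists without a leader. The *social cost* of a profile is the sum of the players' expected costs.

**Theorem 2.** *Consider symmetric singleton CGs without leadership whose costs are polynomials of degree at most $d$ with nonnegative coefficients. Deciding whether some mixed NE has social cost at most $K$ is strongly NP-complete for $d=1$, and $\exists\mathbb R$-complete for every $d\ge2$.*

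The proofs have two ingredients. The first forces identical players into prescribed roles. A *layout* consists of:

- a nonempty set $J$ of resources, called *pools*, with sizes $z_j\in(0,1/10]$ and integers $n_j\ge0$;
- a set $H$ of resources, called *main homes*, with demands $y_h\in(0,1/10]$ such that $3\sum_{h\in H}y_h=\sum_j n_jz_j$.

The *size* of the layout is $|J|+|H|+\sum_jn_j+\max_j1/z_j$.

Given an integer $G\ge1$, we add, for each pool $j$, $B_j=\lceil G/z_j^2\rceil$ *ballast homes* of demand $z_j$. We let $P_j=3B_j+n_j$. Summing over all homes gives $3\sum_hy_h=\sum_jP_jz_j$. Each home also receives a slope $a_h\in[1/11,2]$.

The resulting *base game* has $m$ identical players, where $m$ is three times the number of homes. Its costs, which may be negative, are
$$g_j(k)=k-1-(P_j-1)z_j,\qquad g_h(k)=\frac{a_h}{2}\big(k-1-2(1-y_h)\big).$$
Thus, all players pay zero if each home has three users of probability $1-y_h$, and each pool has $P_j$ users of probability $z_j$. We show that this is essentially the only way to reach an NE with nonpositive costs.

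A *subprofile* gives each player nonnegative numbers $\sigma_p(i)$ with sum at most one. Let $\mu_i=\sum_p\sigma_p(i)$ and $\pi_p=\sum_{j\in J}\sigma_p(j)$. The *base cost* of $p$ on $i$ is $g_i(1+\mu_i-\sigma_p(i))$. Set $\eta=1/(Gm)$. A subprofile is *tight* if:

- $\sum_i\mu_i\ge m-\eta$;
- each player's base costs on the resources she uses are at most $\eta$, and differ from one another by at most $\eta$.

**Lemma 1.** *Let $\gamma>0$, and let $G$ be at least a suitable fixed polynomial in $1/\gamma$ and the size of the layout. Then, for any slopes, every tight subprofile has the following properties.*

*(a) Every home has exactly three users, every player $p$ uses exactly one home $h(p)$, and $\sum_p|\pi_p-y_{h(p)}|\le\gamma$.*

*(b) For every pool $j$, we have $|\mu_j-P_jz_j|\le\gamma$, and $|\sigma_p(j)-z_j|\le\gamma$ for all users $p$ of $j$.*

By Lemma 1, each player selects pools whose sizes add up to almost exactly her home's demand. This yields NP-hardness. Moreover, if each demand can be obtained in only one way, it fixes all supports up to renaming the players.

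Once the supports are fixed, the indifference conditions are polynomial equations. We choose the slopes so that they reduce to a system of the following form, which is our second ingredient.

A *square system* has unknowns $(v_h)_{h\in H}$ and $(s_j)_{j\in J}$, where $J$ is partitioned into $J_0$ and $J_1$. It is specified by constants $e_h\in\{0,8\}$ and nonempty sets $S_h\subseteq J$ with $|S_h|\le11$. Each element of $J_0$ lies in exactly two of these sets, and each element of $J_1$ in exactly three. Writing $V_j=\sum_{h:\,j\in S_h}v_h$, the equations are
$$\sum_{j\in S_h}s_j=e_h\quad(h\in H),\qquad V_j=0\quad(j\in J_0),\qquad s_j=V_j^2\quad(j\in J_1).$$

**Lemma 2.** *Given a square system and an integer $M\ge1$ in binary, it is $\exists\mathbb R$-hard to distinguish between the system having no real solution and it having a solution with all entries in $[-M,M]$.*

## 5 Complexity Results on $\mathcal T$-class SSCGs

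We now turn to algorithms. The first step is that any profile can be rounded to a grid that depends on neither the number of players nor the number of resources.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. For every integer $b\ge3$ and every profile $\sigma$ of an SSCG with costs in $[0,1]$, there is a profile $\sigma'$ such that:*

- *all its probabilities are multiples of $b^{-4}$, and $\sigma'_p(i)=0$ whenever $\sigma_p(i)=0$;*
- *$|C_p^{\sigma'}(i)-C_p^\sigma(i)|\le C_0/b$ for all $p\in N$ and $i\in R$;*
- *$c_\ell^{\sigma'}\le c_\ell^\sigma+C_0/b$.*

After rounding, each follower splits her probability into a bounded number of pieces. A dynamic program distributes the pieces over the resources without recording who owns them. An edge coloring then reassembles them into strategies.

**Theorem 3.** *In $\mathcal T$-class SSCGs with costs in $[0,1]$, for every rational $\epsilon\in(0,1)$, an $\epsilon$-OSE can be found in time $n^{T\cdot2^{O(1/\epsilon^2)}}$ times a polynomial in the input size.*

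With few resources and strictly increasing costs, no approximation is needed.

**Theorem 4.** *In SSCGs with a fixed number of resources and strictly increasing followers' costs, an OSE can be found in polynomial time, with its probabilities represented as real algebraic numbers.*

Finally, we show that Theorem 3 cannot be extended in three natural directions.

**Theorem 5.** *Assume $\mathsf P\ne\mathsf{NP}$, and consider games with monotonic resource costs in $[0,1]$.*

*(a) An $\epsilon$-OSE cannot be found in time polynomial in the input size and $1/\epsilon$, even in fully symmetric SSCGs of degree one.*

*(b) A $\frac1{50}$-OSE cannot be found in polynomial time in SSCGs with an unbounded number of classes.*

*(c) A $\frac1{50}$-OSE cannot be found in polynomial time in SCGs with one class and actions of cardinality at most two.*

## 6 Discussion and Future Works

The exact tractability of leadership in symmetric monotonic SSCGs depends on the followers playing pure strategies. When they randomize, quadratic costs already make the problem as hard as solving polynomial systems over the reals. On the other hand, singleton actions and a fixed number of classes, the setting of Marchesi et al. [2019], suffice for an approximation scheme. Neither assumption can simply be dropped.

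Several questions remain. Our reductions use costs with constant terms, so they do not cover purely linear costs. The running time in Theorem 3 is of theoretical interest only, and we do not know whether the exponent of $n$ can be made independent of $\epsilon$. Finally, we do not address pessimistic equilibria.

## A Omitted Proofs

### Proof of Lemma 1

The notation $O^*(\cdot)$ hides factors that are polynomial in the size of the layout and independent of $G$ and the slopes.

*Unused capacity.* Let $\xi_j$ be the smallest positive probability on pool $j$, or $0$ if the pool is unused. The cost bound for the corresponding user gives
$$D_j:=(P_j-1)z_j+\xi_j+\eta-\mu_j\ge0.$$

For a home $h$, let $w_h=1-y_h+11\eta\ge0.9$ and $D_h=3w_h-\mu_h$. Since $a_h\ge1/11$, each user $p$ satisfies $\mu_h-\sigma_p(h)\le2w_h$. With $k$ users, summing gives $(k-1)\mu_h\le2kw_h$. Hence:

- if $k\le2$, then $\mu_h\le2$ and $D_h\ge0.7$;
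- if $k\ge4$, then $\mu_h\le8w_h/3$ and $D_h\ge0.3$;
- if $k=3$, then $D_h\ge0$ and $|\sigma_p(h)-w_h|\le D_h$ for every user.

In the last case, the lower bound is $\sigma_p(h)\ge\mu_h-2w_h$. The upper bound follows by applying the lower bound to the other two users.

Let $D=\sum_jD_j+\sum_hD_h$. Since $3\sum_hy_h=\sum_jP_jz_j$ and $\sum_i\mu_i\ge m-\eta$,
$$D\le\sum_j(\xi_j-z_j)+O^*(1/G).\tag{1}$$
In particular, $D=O^*(1)$.

*A third-moment bound.* Call $h$ *good* if $D_h<0.3$. A good home has exactly three users, each of probability above $0.6$. Thus, different good homes have disjoint sets of users, and at most $10D$ players use no good home.

A user of a good home $h$ has $\pi_p\le y_h+D_h$, and therefore $\pi_p^3\le y_h^3+3D_h$. It follows that
$$\sum_j\mu_j\xi_j^2\le\sum_{p,j}\sigma_p(j)^3\le\sum_p\pi_p^3\le3\sum_hy_h^3+19D=3G\sum_jz_j+O^*(1).$$
Since $D_j=O^*(1)$, we also have $\mu_j\ge3G/z_j-O^*(1)$. Dividing by $3G$ gives
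$$\sum_j\frac{\xi_j^2}{z_j}\le\sum_jz_j+O^*(1/G).\tag{2}$$
Adding twice (1) to (2), we obtain
$$\sum_j\frac{(\xi_j-z_j)^2}{z_j}+2D\le O^*(1/G).\tag{3}$$

*Conclusion.* By (3), $D=O^*(1/G)$ and $|\xi_j-z_j|=O^*(G^{-1/2})$. For large $G$, all homes are good, so every player uses exactly one home. Moreover,
$$\sum_p|\pi_p-y_{h(p)}|\le\eta+3D+11\eta m=O^*(1/G).$$
This proves (a).

Each player's base cost on her home is at least $-a_hD_h\ge-2D$. Her base cost on a pool $j$ that she uses is $\xi_j+\eta-D_j-\sigma_p(j)$. By tightness, this is at least $-2D-\eta$. Hence $\xi_j\le\sigma_p(j)\le\xi_j+2D+2\eta$. Finally, $\mu_j-P_jz_j=\xi_j-z_j+\eta-D_j$. This proves (b). ∎

### Proof of Lemma 2

It is $\exists\mathbb R$-hard to distinguish systems of quadratic equations with integer coefficients that have a solution in the unit ball from those that have no real solution [Schaefer, 2013; see Berthelsen and Hansen, 2020, Section 3]. We transform such a system in three steps.

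*Bilinear equations.* Introduce a variable for each intermediate value, building the coefficients from $1$ by doubling and adding. Give each occurrence of a variable its own copy, and chain the copies by equalities. All equations now have one of the forms
$$X=0,\quad X=1,\quad X=Y,\quad X+Y=Z,\quad XY=Z.$$
Each variable occurs in at most three equations, and never twice in one. By adding trivial equations on fresh variables, we make the number of equations odd and at least three.

Give the $k$-th equation a new variable $W_k$, and multiply its linear terms by $W_k$. Add the equations $W_kW_{k+1}=1$ cyclically. Since the cycle is odd, either all $W_k$ equal $1$ or all equal $-1$. Negating every variable preserves the new equations, so solvability is unchanged.

We obtain equations $f_k=0$, where each $f_k$ is a constant in $\{0,-1\}$ plus at most three terms $\pm XY$ in distinct variables. Each variable occurs in at most five terms.

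*A cubic.* Let $\Psi=\sum_k\Lambda_kf_k$, with new variables $\Lambda_k$. Every critical point of $\Psi$ satisfies all the equations $f_k=0$. Conversely, a solution together with $\Lambda=0$ is a critical point.

The polynomial $\Psi$ is a sum of terms $\pm XX'X''$ in three distinct variables and of a linear part $-\sum_Xe_XX$, with $e_X\in\{0,1\}$. Each variable occurs in at least one and at most five cubic terms. For $\varsigma\in\{\pm1\}$, we use the identity
$$24\,\varsigma\,XX'X''=\sum_{t,t',t''\in\{\pm1\}:\ tt't''=\varsigma}(tX+t'X'+t''X'')^3.$$

*The square system.* For each variable $X$ of $\Psi$, put two elements $X^+,X^-$ in $H$, with $e_{X^+}=8e_X$ and $e_{X^-}=0$. Put an element $j_X$ in $J_0$, belonging to $S_{X^+}$ and $S_{X^-}$. For each of the four cubes of each cubic term, put an element in $J_1$, belonging to the sets of its three signed variables. Then $|S_{X^+}|=|S_{X^-}|\le11$.

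The equations for $J_0$ allow us to write $v_{X^\pm}=\pm X$. The identity gives $24\Psi=\sum_{j\in J_1}V_j^3-24\sum_Xe_XX$, so
$$8\frac{\partial\Psi}{\partial X}=\sum_{j\in S_{X^+}\cap J_1}V_j^2-\sum_{j\in S_{X^-}\cap J_1}V_j^2-8e_X.$$
Thus, the equations of $X^+$ and $X^-$ have a common solution $s_{j_X}$ if and only if $\partial\Psi/\partial X=0$. The square system is therefore solvable if and only if the original system is. A solution in the unit ball yields one bounded by a computable integer $M$ with polynomially many bits. ∎

### Proof of Theorem 1

*Membership.* The distribution of $\nu_i^{-p}$ is computed by an arithmetic circuit of polynomial size, adding one player at a time. Hence the problem is in $\exists\mathbb R$. For $d=1$, guess the followers' supports. The equilibrium conditions become linear, and the leader's cost is quadratic. Deciding whether a quadratic function is at most $K$ somewhere on a rational polyhedron is in NP [Vavasis, 1990].

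*Adding the leader.* A *core* is a base game whose costs are replaced by nonconstant polynomials $\hat g_i$ such that:

- all coefficients other than the constant term are nonnegative;
- $|\hat g_i(k)-g_i(k)|\le\eta/2$ for $0\le k\le m+1$.

Since $m\ge300$, we have $\hat g_i(k)\ge-m$ for all $k\ge0$, and $\hat g_i(k)\le2m$ for $k\le m+1$. We will use the following immediate fact.

> (∗) Suppose that a subprofile has total mass at least $m-\eta$, and that each player has the same expected core cost, at most $\eta/2$, on all resources she uses. Then it is tight.

Given a core, let $\Gamma$ be the fully symmetric SSCG with $m$ followers and costs $1+\rho\hat g_i$, where $\rho=1/(20m)$. Add a resource $r_0$ of cost $k/2$. All coefficients are nonnegative, and every resource other than $r_0$ costs between $0.9$ and $1.1$.

The leader pays at most $1/2$ exactly when she selects $r_0$ with probability one and no follower uses it. In that case, a follower moving to $r_0$ would pay $1$. Hence $\mathrm{OPT}\le1/2$ in $\Gamma$ if and only if the core has an NE in which all players have nonpositive costs.

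#### Affine costs

We reduce from 3-PARTITION, which is strongly NP-complete [Garey and Johnson, 1979]. We are given integers $\beta_1,\dots,\beta_{3t}\in(X/4,X/2)$ with sum $tX$. The question is whether they can be split into $t$ triples of sum $X$.

We may assume that $3$ divides $t$. Otherwise, multiply the instance by $27$ and add one or two triples $(9X+1,9X+1,9X-2)$, where $X$ is the old target. Residues modulo $9$ force the added integers to form triples of this form.

*Mapping.* The layout has $3t$ pools, with $z_j=\beta_j/(10X)\in(1/40,1/20)$ and $n_j=1$. It has $t/3$ main homes of demand $1/10$. All slopes are $1$. We choose $G$ by Lemma 1 with $\gamma=1/(100tX)$, and take the base game itself as the core. All numerators and denominators are polynomially bounded.

*If.* Assign three players to each home $h$, each with probability $1-y_h$. Players of a ballast home put the rest on its pool. Each of the $t$ players of the main homes receives one triple, and puts probability $z_j$ on each of its pools. Every player pays $0$ on the resources she uses. A non-user faces cost $z_j>0$ on pool $j$, and $(1-y_h)/2>0$ on home $h$. Thus, this is an NE.

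*Only if.* We show that any tight subprofile yields a partition. By Lemma 1, each player $p$ uses at most four pools, and their sizes sum to $y_{h(p)}$ up to $5\gamma$. Both numbers are multiples of $1/(10X)$, so they are equal. Therefore, a ballast player uses one pool, whose size equals her demand. A main player uses three pools, whose integers sum to $X$.

Let $P'_j$ be the number of users of pool $j$. Applying Lemma 1(a) to the ballast players and Lemma 1(b) to the main players gives $|\mu_j-P'_jz_j|\le(t+1)\gamma$. Hence $|P'_j-P_j|z_j\le(t+2)\gamma<1/40$, and $P'_j=P_j=3B_j+1$.

Consider the pools of any given size. Ballast players fill exactly $\sum3B_j$ of their places, where the sum is over those pools. So the main players use that size exactly as often as it occurs in the instance. Their triples form a solution.

#### Quadratic costs

We reduce from the square systems of Lemma 2.

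*Mapping.* The pools are the elements of $J$, and the main homes are the elements of $H$. Choose distinct primes $q_j$, lying in $(Q,2Q]$ for $j\in J_0$ and in $(4Q,8Q]$ for $j\in J_1$. By the prime number theorem, some $Q\ge110$ polynomial in $|J|$ suffices. Set
$$z_j=1/q_j,\qquad y_h=\sum_{j\in S_h}z_j,\qquad n_j=6\ \ (j\in J_0),\qquad n_j=9\ \ (j\in J_1).$$
Choose $G$ by Lemma 1 with $\gamma=(8Q)^{-100}$, so that $m$ is polynomial. For a ballast home $h$ of pool $j$, write $S_h=\{j\}$.

The slopes are as follows.

- A main home has slope $1/|S_h|$.
- One ballast home of each pool, its *tuner*, has slope $\kappa_j/(1+\kappa_j)$. Here $\kappa_j=B_j-11/3$ for $j\in J_0$, and $\kappa_j=B_j-17/3$ for $j\in J_1$.
- A second ballast home of each pool in $J_1$, its *squarer*, has slope $1$.
- All other ballast homes have slope $2$.

Let $\tau=\eta/4$ and $\delta=\eta/(100m^2M)$. To obtain the core, subtract $\tau$ from every base cost. Then add $\delta^3e_h/|S_h|$ to the cost of each main home, and add
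$$\delta\left[\frac{(k-1)(k-2)}2-(1-y_h)(k-1)+(1-y_h)^2\right]$$
to the cost of each squarer. These changes are at most $\eta/2$ for $0\le k\le m+1$, and the coefficients of $k$ remain positive.

*Supports.* Consider any tight subprofile. By Lemma 1, a player $p$ uses at most $88$ pools, and their sizes sum to $y_{h(p)}$ up to $89\gamma$.

Different sets of primes have different sums of reciprocals. For sets of at most $88$ and $11$ of our primes, the difference is at least $(8Q)^{-99}>89\gamma$. Thus, the pools used by $p$ are exactly those in $S_{h(p)}$.

*Indifference conditions.* Consider a profile with these supports in which each player has equal costs on her support. Write the cost of $p$ as $-\tau-u_p$, and define $x_p$ and $\alpha_j$ by
$$\sigma_p(h(p))=1-y_{h(p)}-x_p,\qquad \mu_j=P_jz_j+\alpha_j.$$
Indifference on pool $j$ means $\sigma_p(j)=z_j+\alpha_j+u_p$. Since probabilities sum to one, a user of $h$ satisfies $x_p=\sum_{j\in S_h}\alpha_j+|S_h|u_p$.

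If $p,p',p''$ are the users of $h$, the cost of $p$ on $h$ is
$$-\tau-\frac{a_h}2(x_{p'}+x_{p''}),$$
plus $\delta^3e_h/|S_h|$ for a main home, or plus $\delta x_{p'}x_{p''}$ for a squarer. Hence $u_p-u_{p'}=-\lambda(x_p-x_{p'})$ for some $\lambda>0$. We also have $x_p-x_{p'}=|S_h|(u_p-u_{p'})$. So the three users share common values $x_h,u_h$, and
$$x_h=\sum_{j\in S_h}\alpha_j+|S_h|u_h,\tag{4}$$
$$u_h=\begin{cases}(x_h-\delta^3e_h)/|S_h|&\text{for a main home,}\\ x_h-\delta x_h^2&\text{for a squarer,}\\ a_hx_h&\text{otherwise,}\end{cases}\tag{5}$$
$$(P_j-1)\alpha_j+3\sum_{h:\,j\in S_h}u_h=0.\tag{6}$$
Equation (6) comes from summing the probabilities on pool $j$. Its sum includes the ballast homes.

Given (4), equation (5) is equivalent to:

- $\sum_{j\in S_h}\alpha_j=\delta^3e_h$ for a main home;
- $u_h=\kappa_j\alpha_j$ for the tuner of $j$;
- $\alpha_j=\delta x_h^2$ for the squarer of $j$, which has $u_h=x_h-\alpha_j$;
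- $u_h=-2\alpha_j$ for any other ballast home of $j$.

Substitute these into (6) and divide by three. The coefficient of $\alpha_j$ vanishes:
$$B_j+\tfrac53-2(B_j-1)+\kappa_j=0\qquad(j\in J_0),$$
$$B_j+\tfrac83-2(B_j-2)+\kappa_j-1=0\qquad(j\in J_1).$$
Let $U_j=\sum_{h\in H:\,j\in S_h}u_h$, a sum over main homes only. Then (6) says that $U_j=0$ for $j\in J_0$, and that $x_h=-U_j$ for the squarer $h$ of $j\in J_1$. Consequently, (4)–(6) reduce to
$$\sum_{j\in S_h}\alpha_j=\delta^3e_h\quad(h\in H),\qquad U_j=0\quad(j\in J_0),\qquad\alpha_j=\delta U_j^2\quad(j\in J_1).\tag{7}$$
With $u_h=\delta v_h$ and $\alpha_j=\delta^3s_j$, this is exactly the square system.

Every solution of (7) extends to a solution of (4)–(6) by the formulas above. They also give the following bound.

> (∗∗) If $|\alpha_j|\le E$ for all pools and $|u_h|\le E$ for all main homes, then $|u_h|,|x_h|\le mE$ for all homes.

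*If.* Take a solution of the square system bounded by $M$, and extend it to a solution of (4)–(6). By (∗∗), all $|\alpha_j|$, $|u_h|$, and $|x_h|$ are at most $mM\delta<\tau$.

Give each home $h$ three players, with probability $1-y_h-x_h$ on $h$ and $z_j+\alpha_j+u_h$ on each $j\in S_h$. These numbers are positive because $2\tau<z_j$, and they sum to one by (4). By (6), $\mu_j=P_jz_j+\alpha_j$. Together with (5), this shows that each player pays $-\tau-u_h<0$ throughout her support.

A non-user faces cost $z_j+\alpha_j-\tau>0$ on pool $j$. On home $h$, she faces at least $\frac{a_h}2(1-y_h-3x_h)-\eta/2>0$. Thus, the profile is an NE with nonpositive costs.

*Only if.* An NE of the core with nonpositive costs is tight by (∗). It therefore has the prescribed supports and satisfies (7), so the square system is solvable. ∎

### Proof of Theorem 2

Membership follows as in Theorem 1. For hardness, we use the same two cores.

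*Mapping.* Let $L=4Gm^3=4m^2/\eta$ and $0<\rho\le(m+L)^{-4}$. The game has $m+L$ players, the core resources with costs $1+\rho\hat g_i$, and a resource $r_0$ of cost $k/(L+1)$. Let $K_0=m+L^2/(L+1)$.

*Claim.* In an NE of social cost at most $K_0$, exactly $L$ players select $r_0$ with probability one. The other $m$ players put total mass $\zeta\le2\rho m^2$ on $r_0$, and they form a tight subprofile of the core.

To prove this, write the expected load of $r_0$ as $L+\zeta$. By Jensen's inequality, the social cost is at least
$$\frac{(L+\zeta)^2}{L+1}+(m-\zeta)(1-\rho m)=K_0+\frac{\zeta(L-1+\zeta)}{L+1}-(m-\zeta)\rho m.$$
Hence $\zeta\le2\rho m^2$.

The cost of $r_0$ for player $p$ is $1+(\zeta-\sigma_p(r_0))/(L+1)$. If $\sigma_p(r_0)<1$, she also uses a resource of cost at least $1-\rho m$, so
$$0\le\sigma_p(r_0)\le\zeta+\rho m(L+1).$$
Such a player exists because $\zeta<m$. Therefore $|\zeta|\le\rho m(L+1)$, and the number of players with $\sigma_p(r_0)=1$ differs from $L$ by at most $3\rho(m+L)^3<1$. This number is thus $L$, and $\zeta\ge0$ is the mass that the others put on $r_0$.

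Their costs are at most $1+\zeta/(L+1)$. So their core costs are at most $2m^2/(L+1)\le\eta/2$. Since $\zeta\le\eta$, (∗) proves the claim.

*Affine costs.* Take $\rho=(m+L)^{-4}$ and $K=K_0$. Given a partition, place $L$ players on $r_0$ and let the others play the NE constructed for Theorem 1. The former pay less than $1$ and would pay more than $1$ elsewhere. The latter pay $1$ and would pay $1$ on $r_0$. This is an NE of social cost $K_0$.

Conversely, an NE of social cost at most $K_0$ gives a tight subprofile by the claim, and hence a partition.

*Quadratic costs.* We use the square systems built in the proof of Lemma 2. Set
$$K=K_0-\rho m\tau+11\rho mM\delta^3\le K_0,$$
with $\rho$ to be fixed below.

We first express the social cost through the $\alpha_j$. The homes $X^+$ and $X^-$ have sets of equal size and, by (7), opposite values of $u_h$. Summing (6) over all pools therefore gives $-\sum_pu_p=\sum_j(P_j-1)\alpha_j$. The equation of $X^-$ eliminates $\alpha_{j_X}$, leaving
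$$-\sum_pu_p=\sum_{j\in J_1}\omega_j\alpha_j,\qquad\omega_j=P_j-1-\sum_{X:\,j\in S_{X^-}}(P_{j_X}-1).\tag{8}$$
For $j\in J_1$ we have $P_j\ge48GQ^2$, while $P_{j_X}\le12GQ^2+6$. The last sum in (8) has at most three terms. Hence $\omega_j\ge1$, and $\sum_j\omega_j\le\sum_jP_j\le11m$.

*If.* Place $L$ players on $r_0$, and let the others play the NE constructed for Theorem 1. As in the affine case, nobody gains by moving to or from $r_0$. Since $\alpha_j\le M\delta^3$, (8) bounds the social cost by $K$.

*Only if.* Take an NE of social cost at most $K$. By the claim, the $m$ players who use the core have the prescribed supports there. It suffices to show that $\zeta=0$, since (7) then holds exactly.

Define $u_p,x_p,\alpha_j$ as before. The only change is that
$$x_p=\sum_{j\in S_h}\alpha_j+|S_h|u_p+\sigma_p(r_0).$$
For two users of a home, we obtain $(1+\lambda|S_h|)(x_p-x_{p'})=\sigma_p(r_0)-\sigma_{p'}(r_0)$. So their values of $x$ differ by at most $\zeta$, and so do their values of $u$. Choosing one representative per home, (4)–(6) hold up to errors $O(m\zeta)$.

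The formulas for the ballast homes, (7), and (8) were derived from (4)–(6) by linear combinations with coefficients polynomially bounded in $m$, and by substituting $x_h=-U_j$ into $\delta x_h^2$, where $|x_h|\le1$. They therefore hold up to errors $m^{O(1)}\zeta$. Since $\zeta\le2\rho m^2$, we can fix $\rho$, with polynomially many bits, so that $\zeta$ and all these errors are at most $\delta^3/m^2$.

Each of the $L$ players on $r_0$ pays at least $L/(L+1)$. Hence $-\sum_pu_p\le11mM\delta^3$. For $j\in J_1$, (7) gives $\alpha_j\ge-\delta^3/m^2$, and then (8) gives $\alpha_j\le12mM\delta^3$. Using (7) again,
$$|U_j|\le\delta\sqrt{13mM}\le mM\delta\quad(j\in J_1),\qquad|\alpha_j|\le mM\delta\quad(j\in J).$$

Now take a main home $h=X^\pm$ and a cubic term in variables $X,X',X''$. Two pools $j,j'$ of this term belong to $S_h$, and they give opposite signs to both $X'$ and $X''$. Thus,
$$2u_h=U_j+U_{j'}-U_{j_{X'}}-U_{j_{X''}},$$
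and $|u_h|\le2mM\delta$. By (∗∗), allowing for the errors, every player has $|u_p|\le3m^2M\delta<\tau$.

So each of the $m$ players pays less than $1$ on her core resources. She would pay at least $1$ on $r_0$, because $L$ other players are there. Therefore $\zeta=0$. ∎

### Proof of Lemma 3

We use the following bounds on total variation distance; see also Daskalakis and Papadimitriou [2015]. Let $Z$ be a sum of independent indicators with probabilities $t_1,t_2,\dots$, mean $\mu$, and variance $v$. Let $\mathrm{TP}(\mu,v)$ be the translated Poisson distribution, that is, the law of $\lfloor\mu-v\rfloor$ plus a Poisson variable of mean $\mu-\lfloor\mu-v\rfloor$.

1. $Z$ is within $\max_st_s$ of the Poisson distribution of mean $\mu$ [Barbour and Hall, 1984]. Two Poisson distributions are within the difference of their means.
2. $Z$ is within $1/\sqrt v+2/v$ of $\mathrm{TP}(\mu,v)$ [Röllin, 2007].
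3. With $\underline v=\min(v,v')$, the distance between $\mathrm{TP}(\mu,v)$ and $\mathrm{TP}(\mu',v')$ is $O\big(|\mu-\mu'|/\sqrt{\underline v}+(|v-v'|+1)/\underline v\big)$ [Barbour and Lindvall, 2006].

*Rounding.* Let $k=b^4$. For each resource $i$, split the players into three groups: *low* if $\sigma_p(i)\le1/b$, *high* if $\sigma_p(i)\ge1-1/b$, and *middle* otherwise. Consider the matrices $(Y_{p,i})$ such that:

- each entry lies between the floor and the ceiling of $k\sigma_p(i)$;
- each player's entries sum to $k$;
- for each resource and group, the sum of the entries lies between the floor and the ceiling of the corresponding sum for $k\sigma$.

These constraints define a bipartite flow polytope with integer bounds, so its vertices are integral. It contains $k\sigma$. Choose a vertex $Y$ minimizing $\sum_iY_{\ell,i}C_\ell^\sigma(i)$, and set $\sigma'=Y/k$. The first property holds, and the third follows from the second.

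*Costs.* Fix $p$ and $i$. Since costs lie in $[0,1]$, it suffices to show that the law of $\nu_i^{-p}$ changes by $O(1/b)$. By independence, we can treat the three groups separately, with $p$ removed. The mean of each group changes by at most $2/k$.

In the low group, all probabilities remain at most $1/b$. By the first bound, its law changes by at most $2/b+2/k$. The high group is treated in the same way, by counting the players who do not select $i$.

Let the middle group have $t$ members. If $t\le b^3$, coupling the indicators one by one gives distance at most $t/k\le1/b$. Otherwise, both variances are at least $t/(2b)\ge b^2/2$, and they differ by at most $t/k$. The second and third bounds then give distance $O(1/b)$. ∎

### Proof of Theorem 3

Let $b=\max\{3,\lceil4C_0/\epsilon\rceil\}$ and $k=b^4$. A *type* $\theta$ consists of:

- a class, whose action set we denote by $A_\theta$;
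- a level $\lambda_\theta\in[0,1+\epsilon]$ that is a multiple of $\epsilon/2$;
- a partition of $k$ into positive integers $k_{\theta,1},k_{\theta,2},\dots$.

We call the indices of the parts *slots*. Slot $s$ stands for probability $k_{\theta,s}/k$. Since $k$ has $2^{O(\sqrt k)}$ partitions, there are $T\cdot2^{O(1/\epsilon^2)}$ pairs of a type and a slot.

*Algorithm.* Enumerate the numbers $m_\theta$ of followers of each type, consistently with the sizes of the classes.

A *plan* for resource $i$ consists of an integer $l_i\in\{0,\dots,k\}$ and nonnegative integers $\nu_{i,\theta,s}$ with $\sum_s\nu_{i,\theta,s}\le m_\theta$ for all $\theta$. We require $l_i=0$ if $i\notin A_\ell$, and $\nu_{i,\theta,s}=0$ if $i\notin A_\theta$. The plan says that the leader selects $i$ with probability $l_i/k$, and that $\nu_{i,\theta,s}$ followers of type $\theta$ place slot $s$ on $i$.

A plan determines the multiset of probabilities on $i$. From it, we can compute in polynomial time the cost of $i$ for each user, its cost for a non-user, and the term $\sigma_\ell(i)C_\ell^\sigma(i)$. We call the last quantity the *value* of the plan. A plan is *admissible* if:

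- whenever $\nu_{i,\theta,s}>0$, the cost for those users is within $\epsilon/2$ of $\lambda_\theta$;
- whenever $i\in A_\theta$ and $\sum_s\nu_{i,\theta,s}<m_\theta$, the cost for a non-user is at least $\lambda_\theta-\epsilon/2$.

We choose one admissible plan per resource so as to minimize the total value, subject to
$$\sum_il_i=k,\qquad\sum_i\nu_{i,\theta,s}=m_\theta\quad\text{for all }\theta,s.\tag{9}$$
A dynamic program does this by scanning the resources, with the partial sums in (9) as its state. The numbers of enumerated vectors, states, and plans are all $n^{T\cdot2^{O(1/\epsilon^2)}}$.

*Recovering strategies.* Take the best solution over all enumerated vectors. For each type $\theta$, form a bipartite multigraph with $\nu_{i,\theta,s}$ edges between slot $s$ and resource $i$. Every slot has degree $m_\theta$, and every resource has degree at most $m_\theta$.

By König's edge-coloring theorem, the edges split in polynomial time into $m_\theta$ matchings, each covering all slots. Each matching assigns the slots to distinct resources, and so defines the strategy of one follower.

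The resulting profile realizes the plans. By admissibility, a follower of type $\theta$ pays at most $\lambda_\theta+\epsilon/2$ on her support, and at least $\lambda_\theta-\epsilon/2$ on every available resource. Hence the profile is an $\epsilon$-equilibrium. The leader's cost equals the total value.

*The leader's cost.* Apply Lemma 3 to an OSE $\sigma$. As the level of each follower, take the multiple of $\epsilon/2$ nearest to her cost in $\sigma$. As her partition, take the positive entries of $k\sigma'_p$. Rounding the level and passing to $\sigma'$ each contribute an error of at most $\epsilon/4$. So $\sigma'$ induces admissible plans that satisfy (9), with total value at most $\mathrm{OPT}+\epsilon/4$. The algorithm does at least as well. ∎

### Proof of Theorem 4

Let followers $p,p'$ have the same support $S$ in a $0$-equilibrium. For $i\in S$, let $Z_i$ count the players other than $p,p'$ who select $i$. Then
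$$C_p^\sigma(i)-C_{p'}^\sigma(i)=\big(\sigma_{p'}(i)-\sigma_p(i)\big)\,\mathbb E\big[c_{i,f}(Z_i+2)-c_{i,f}(Z_i+1)\big].$$
The left side is constant on $S$, and the expectation is positive. So the differences $\sigma_{p'}(i)-\sigma_p(i)$ all have the same sign. They sum to zero, and therefore $\sigma_p=\sigma_{p'}$.

For all pairs $S\subseteq A'\subseteq R$, enumerate how many followers have support $S$ and action set $A'$. There are at most $n^{3^r}$ possibilities. For each one, introduce a strategy for the leader and a distribution over each support $S$ that occurs. Require every resource in $S$ to be a best response for the followers with that support.

Every feasible point is a $0$-equilibrium, and every $0$-equilibrium arises in this way up to renaming followers with the same action set. It remains to minimize a polynomial over a compact set defined by polynomial inequalities. The number of variables is fixed and the degrees are at most $n$. Quantifier elimination does this exactly in polynomial time [Renegar, 1992]. ∎

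### Proof of Theorem 5

**(a)** Take the affine game $\Gamma$ of Theorem 1, and let $\epsilon=\rho\eta/4$. If a partition exists, every $\epsilon$-OSE has leader's cost at most $1/2+\epsilon$.

Conversely, take an $\epsilon$-equilibrium with leader's cost at most $1/2+\epsilon$. Let $\zeta$ be the followers' total mass on $r_0$. Then
$$c_\ell^\sigma\ge\tfrac12+\tfrac12\sigma_\ell(r_0)\zeta+0.4\,(1-\sigma_\ell(r_0)).$$
Hence $1-\sigma_\ell(r_0)\le2.5\epsilon$ and $\zeta\le4\epsilon$.

A follower would pay at most $1+2\epsilon$ on $r_0$. So her base costs on the core resources she uses are at most $3\epsilon/\rho\le\eta$. They differ by at most $\epsilon/\rho+2.5\epsilon\le\eta$, where the second term accounts for the leader. The followers thus form a tight subprofile, and a partition exists.

Dividing all costs and $\epsilon$ by $m+1$ puts the costs in $[0,1]$ and keeps $1/\epsilon$ polynomial.

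**(b)** We reduce from 3SAT and prove the claim for $\epsilon=1/5$.

*Mapping.* The leader's only action is $r_0$. It costs her $0$ if she is alone and $1$ otherwise, and it always costs the followers $0$.

Each literal $l$ has a resource $r_l$, of cost $0$ with one user and $1/2$ with more. Each occurrence $o$ of a literal $l(o)$ in a clause has a resource $r_o$, of cost $0$ with one user and $1$ with more. The followers are:

- $p_u$ for each variable $u$, with actions $r_u,r_{\bar u},r_0$;
- $p_o$ for each occurrence $o$, with actions $r_o,r_{l(o)}$;
- $p_\phi$ for each clause $\phi$, with actions $r_0$ and $r_o$ for the occurrences $o$ in $\phi$.

*If.* Given a satisfying assignment, place $p_u$ on the resource of its false literal. Place each $p_\phi$ on $r_o$ for one true occurrence $o$, and the corresponding $p_o$ on $r_{l(o)}$. Place every other $p_o$ on $r_o$.

The displaced players $p_o$ pay at most $1/2$ and would pay $1$ by moving. Everyone else pays $0$. Hence $\mathrm{OPT}=0$.

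*Only if.* Take an $\epsilon$-equilibrium with leader's cost at most $\epsilon$. No follower selects $r_0$ with probability one. So each $p_u$ uses some $r_l$, at cost at most $\epsilon$. Declare one such literal $l$ false for each variable.

For an occurrence $o$ of a false literal, $p_o$ selects $r_{l(o)}$ with probability at most $2\epsilon$. She thus selects $r_o$ with probability at least $1-2\epsilon>\epsilon$, and the clause player does not use $r_o$. Every clause player uses some $r_o$, so every clause is satisfied.

**(c)** We modify the game in (b), again with $\epsilon=1/5$.

*Mapping.* For each follower $p$, add a *tag* resource $t_p$. With one user, it costs $0$ if $p=p_o$ for some occurrence $o$, and $1$ otherwise. With more users, it costs $10$. The followers' cost of $r_0$ becomes $1$. All followers now share the same actions: $\{r_0\}$, and $\{t_p,i\}$ for every $p$ and every old action $i\ne r_0$ of $p$.

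*If.* Let each follower add her own tag to her action in (b). She pays at most $1$, and any other tag would cost her $10$. So $\mathrm{OPT}=0$.

*Only if.* If the union of independent events has probability at most $\beta<1$, their probabilities sum to at most $\beta/(1-\beta)$. Hence, in an $\epsilon$-equilibrium with leader's cost at most $\epsilon$, the followers put total mass at most $1/4$ on $r_0$.

Every used action costs at most $6/5$. So a user of a tag meets another user with probability at most $1/8$, and a tag with two or more users has expected load at most $2/7$. Any other tag has expected load at most $1$.

The $|F|$ tags have total expected load at least $|F|-1/4$. Therefore, each has a single user, who selects it with probability at least $3/4$. This assigns the roles of (b) bijectively to the followers. The argument of (b) now applies, because $3/4-2\epsilon>\epsilon$.

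Dividing all costs by $10$ gives the claim for $\epsilon=1/50$. ∎
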